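\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}{Assumption}
\def\D{\mathcal{D}}
\def\R{\mathbb{R}}
\def\V{\mathbb{V}}
\def\W{\mathbb{W}}
\def\1{\mathbf{1}}

\title[The Sharp Rate of D\"umbgen's Algorithm]{Polynomial Complexity and the Sharp Rate of D\"umbgen's Algorithm for Tail Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
D\"umbgen's active set algorithm computes the maximum likelihood estimate of a log-convex, non-decreasing density ratio. Sommer-Simpson showed that it reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps. We prove that $O(n^6\log(1/\epsilon))$ steps suffice, uniformly over all samples of size $n$ from a compact subinterval of $(0,\infty)$, with no non-degeneracy condition. We then find the sharp rate for almost every sample. If the estimate has $m$ breakpoints, the algorithm needs at most $(\frac14+o(1))\frac{m}{\log m}\log\frac1\epsilon$ steps after an initial phase whose length does not depend on $\epsilon$ and is polynomial in $n$ for random data. Here $o(1)$ refers to $m\to\infty$, and the constant $\frac14$ is optimal for every reference density.
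\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $f$ be a known probability density on $\R_{\geq0}$, such as the null density of a test statistic. In the tail inflation model the observations $x_1\leq\dots\leq x_n$ come from a density $e^\theta f$, where $\theta$ is convex and non-decreasing. The maximum likelihood estimate $\hat\theta$ is the maximizer of
\[
L(\theta):=\frac1n\sum_{i=1}^n\theta(x_i)-\int e^{\theta(x)}f(x)\,dx+1
\]
over all such functions. It is piecewise linear, but its breakpoints lie at unknown positions between the observations. The algorithm of D\"umbgen, M\"osching and Str\"ahl~\cite{DMS}, which we call D\"umbgen's algorithm as in~\cite{SS}, inserts one breakpoint, re-optimizes all coefficients, discards the unused breakpoints, and repeats. We write $\theta_0,\theta_1,\dots$ for its iterates and $K_\epsilon$ for the number of steps it takes with stopping tolerance $\epsilon$. Its output satisfies $L(\hat\theta)-L(\theta_{K_\epsilon})=O(\epsilon)$.

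Sommer-Simpson~\cite[Theorem 7.1]{SS} proved that this accuracy is reached in $O(\epsilon^{-2})$ steps. Our aim is to determine how fast the algorithm really is. We work under three assumptions.

\begin{assumption}\label{a:pos}
The density $f$ is continuous and positive on $(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a:tail}
For some $\beta\in(0,\infty]$, the integral $\int e^{\lambda x}f(x)\,dx$ is finite exactly when $\lambda<\beta$.
\end{assumption}
\begin{assumption}\label{a:range}
The observations lie in an interval $[a,b]$ with $0<a<b$. Ties are allowed.
\end{assumption}

The first two follow from the assumptions of~\cite{SS}. The third only excludes observations equal to zero, and serves to say what our constants depend on. \emph{Throughout, $c$, $C$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and depend only on $f$, $a$ and $b$.} As in~\cite[Theorem 7.1]{SS}, the searches inside the algorithm are exact. The starting point is any admissible function in the sense of Section~\ref{s:alg}, for instance $\theta_0=0$.

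We prove three results. First, for \emph{every} sample and every $k$,
\begin{equation}\label{e:intro1}
L(\hat\theta)-L(\theta_k)\leq C\exp(-ck/n^6).
\end{equation}
Second, if $\hat\theta$ has $m\geq2$ positive breakpoints, then for $0<\epsilon\leq1/2$,
\begin{equation}\label{e:intro2}
K_\epsilon\leq Cn^6\log\frac{2n}\mu+\Bigl(1+\frac C{\log m}\Bigr)\frac m{4\log m}\,\log\frac1\epsilon .
\end{equation}
Here $\mu$ is the margin in the optimality conditions (Definition~\ref{d:margin}). It is positive for almost every sample, and for random samples it is at least an inverse power of $n$ with high probability. Third, the factor $m/(4\log m)$ is asymptotically optimal. Equivalently, in the worst case with $\mu>0$, every $m$ steps multiply the error in the long run by a factor of exact order $m^{-4}$.

D\"umbgen's algorithm is related to support reduction~\cite{GJW} and is a fully corrective conditional gradient method. For such methods an $O(1/k)$ error bound is standard~\cite{Jaggi,PW}. The closest earlier results are the eventual linear rates of Pieper and Walter~\cite{PW} and of Bredies, Carioni, Fanzon and Walter~\cite{BCFW}, and that of Flinth, de Gournay and Weiss~\cite{FGW} for a method that never discards points. Hnatiuk and Walter~\cite{HW} allow inexact searches, and obtain a locally quadratic rate for a different method that also moves the points. These fast rates require non-degeneracy, including strict complementarity, and their constants depend on the particular solution. In contrast, (\ref{e:intro1}) is uniform over samples and polynomial in $n$. The rate in (\ref{e:intro2}) depends on the solution only through $m$, and its leading term does not depend on $f$, $a$ or $b$ at all.

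Two ideas in the proofs come from elsewhere. Fujishige, Kitahara and V\'egh~\cite{FKV} bound the number of Lawson--Hanson steps, for a finite dictionary, by proximity arguments that identify variables which stay positive. Section~\ref{s:plain} adapts this idea to breakpoints that move. The decay of inverses of band matrices, used in Section~\ref{s:local}, was applied to spline projections by Demko~\cite{Demko}.

Section~\ref{s:alg} describes the algorithm and Section~\ref{s:overview} outlines the argument. Section~\ref{s:basic} collects basic estimates. Sections~\ref{s:refine} and~\ref{s:plain} count two kinds of step, and Section~\ref{s:local} studies the final phase. The main theorems are proved in Section~\ref{s:main}, and Section~\ref{s:concl} concludes. The appendix bounds the margin of a random sample.

\section{The Algorithm and Facts from \cite{DMS,SS}}\label{s:alg}

Let $M$ be the measure with density $f$ and $\hat P$ the empirical distribution. Let $\Theta$ be the set of convex non-decreasing functions on $\R_{\geq0}$, and $\Theta_1$ the subset on which $\int e^\theta dM=1$. Put $V_t(x):=(x-t)^+$, and let $\V$ be the span of the constants and the functions $V_t$, $t\geq0$. Every $\theta\in\Theta\cap\V$ has the form
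\[
\theta=\theta(0)+\int V_t\,\nu_\theta(dt)
\]
for a non-negative measure $\nu_\theta$ with finite support $D(\theta)$. The points of $D(\theta)$ are the \emph{breakpoints} of $\theta$, and their masses are the \emph{weights}. We write $\V_S$ for the span of the constants and the $V_t$ with $t\in S$, and we set $\D:=\{0\}\cup(x_1,x_n)$.

\begin{notation}
For $\theta\in\Theta_1\cap\V$ let $q_\theta:=e^\theta f$, let $F_\theta$ be its distribution function, and let
\[
H_\theta(t):=\int V_t\,q_\theta\,dx,\qquad g_\theta(t):=\int V_t\,d\hat P-H_\theta(t).
\]
Thus $g_\theta(t)$ is the derivative of $L$ at $\theta$ in the direction $V_t$. The subscript $k$ abbreviates $\theta_k$, and the subscript $*$ abbreviates $\hat\theta$.
\end{notation}

Call $\theta$ \emph{admissible} if it maximizes $L$ over $\Theta\cap\V_S$ for some finite $S\subset\D$. These are the locally optimal functions of~\cite{DMS}. The algorithm starts from an admissible $\theta_0$.

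\begin{algorithm}
\caption{D\"umbgen's algorithm}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State $h_k\gets\sup_{t\geq0}g_k(t)$
\State \textbf{if} $h_k\leq\epsilon$ \textbf{then return} $\theta_k$
\State $\tau_k\gets$ any maximizer of $g_k$
\State $\theta_{k+1}\gets$ the maximizer of $L$ over $\Theta\cap\V_{D(\theta_k)\cup\{\tau_k\}}$
\EndFor
\end{algorithmic}
\end{algorithm}

We use the following facts from~\cite[Lemma 2.7 and Section 3]{DMS}; see also~\cite[Section 2]{SS}.

\begin{property}\label{p:kkt}
For finite $S\subset\D$, the maximizer $\theta$ of $L$ over $\Theta\cap\V_S$ exists and is unique. It lies in $\Theta_1$ and satisfies $g_\theta\leq0$ on $S$, with equality on $D(\theta)$. The maximizer $\hat\theta$ over $\Theta$ exists, is unique and is admissible. It is the only $\theta\in\Theta_1\cap\V$ such that $g_\theta\leq0$ everywhere, with equality on $D(\theta)$.
\end{property}

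\begin{definition}
The \textbf{gaps} are the set $G_0:=\{0\}$ and the non-empty sets among $G_i:=[x_i,x_{i+1})$, $1\leq i<n$.
\end{definition}

Put $s_i:=\frac1n\sum_{j>i}x_j$ for $0\leq i<n$, and
\begin{equation}\label{e:gi}
g_{\theta,i}(t):=s_i-(1-i/n)t-H_\theta(t),\qquad\text{so that}\quad g_{\theta,i}'=i/n-F_\theta,\quad g_{\theta,i}''=-q_\theta .
\end{equation}
Then $g_{\theta,i}\leq g_\theta$ everywhere, with equality on $G_i$. In particular $g_\theta$ is strictly concave on each gap, so an admissible function has at most two breakpoints per gap.

Moreover, $g_\theta$ decreases strictly on $[0,x_1]$, is negative on $[x_n,\infty)$ and tends to $0$ at infinity. Its derivative jumps upwards at each observation. Hence $h_k\geq0$, and if $h_k>0$ then $\tau_k$ exists, lies in $\D$, and is a quantile:
\begin{equation}\label{e:quantile}
\tau_k\in G_i\implies F_k(\tau_k)=i/n.
\end{equation}
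The breakpoints of $\hat\theta$ maximize $g_*$. So $\hat\theta$ has at most one breakpoint $t$ in $G_i$, and it satisfies $F_*(t)=i/n$.

For the analysis we run the algorithm with tolerance zero, and keep the sequence constant if it stops. \emph{Step $k$} means the passage from $\theta_k$ to $\theta_{k+1}$ when $h_k>0$. We write
\[
\Delta_k:=L(\hat\theta)-L(\theta_k),\qquad p_k:=\Delta_k-\Delta_{k+1},\qquad K_\epsilon:=\min\{k:h_k\leq\epsilon\}.
\]

\section{Proof of the Rates: Overview}\label{s:overview}

We do not try to show that each step removes a fixed fraction of the error, since the inserted breakpoint may have a very small weight. Instead we classify the steps and count them.

\begin{definition}
A gap is \textbf{vacant} at time $k$ if it contains no breakpoint of $\theta_k$. Let $G$ be the gap containing $\tau_k$. Step $k$ \textbf{opens} $G$ if $G$ is vacant at time $k$, and \textbf{refines} $G$ otherwise. A step is \textbf{plain} if it opens a gap and no gap passes from two breakpoints to fewer.
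\end{definition}

Once $\Delta_k\leq cn^{-5}$, each gap is refined only $O(1)$ times while the error halves (Section~\ref{s:refine}). So only $O(n)$ steps per halving are not plain. A run of consecutive plain steps has length $O(n^5)$ (Section~\ref{s:plain}). Together these give (\ref{e:intro1}).

\begin{definition}\label{d:margin}
The \textbf{margin} of a gap $G$ is $\mu(G):=\nu_*(G)-\sup_Gg_*\geq0$. The margin of the sample is $\mu:=\min\{1,\min_G\mu(G)\}$.
\end{definition}

Thus $\mu(G)$ is the weight of $\hat\theta$ in $G$ if there is one, and otherwise the slack in the inequality $g_*\leq0$ on $G$. If $\mu>0$, then eventually every step refines one of $m$ gaps. In Section~\ref{s:local} we show that, for all but $O(1)$ of these, $h_k$ shrinks by a factor $O(\rho_i^2)$ between successive visits to the $i$th gap. Roughly, $\rho_i$ is the local weight times the local spacing of the breakpoints. Both the weights and the spacings have bounded sums, and this yields $\sum_i\sqrt{\rho_i}\lesssim1$. The worst case is $\rho_i\asymp m^{-2}$, which gives (\ref{e:intro2}).

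\section{Bounds on Slopes, Gains and Weights}\label{s:basic}

Let $J:=[a/2,b+1]$, and let $\|\cdot\|$ be the norm of $L^2(M)$. The first lemma is a uniform version of the bounds in~\cite[Section 5]{SS}.

\begin{lemma}\label{l:slope}
There is $\bar\beta<\beta$, depending only on $f$ and $b$, such that every admissible $\theta$ satisfies $\nu_\theta(\R_{\geq0})\leq\bar\beta$ and $-\bar\beta b\leq\theta(x)\leq\bar\beta x$ for all $x$. In particular $q_\theta\asymp1$ on $J$.
\begin{proof}
The total weight $s$ is the slope of $\theta$ on $[x_n,\infty)$. We have $\theta(x_n)\geq\int\theta\,d\hat P=L(\theta)\geq L(0)=0$, so $1\geq\int_b^\infty e^{s(x-b)}M(dx)$. By monotone convergence this integral increases to infinity as $s\uparrow\beta$, which gives $\bar\beta$. Finally $\theta(0)\geq\theta(x_n)-\bar\beta b\geq-\bar\beta b$, and $e^{\theta(0)}\leq\int e^\theta dM=1$.
\end{proof}
\end{lemma}

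\begin{lemma}\label{l:compare}
Let $\theta$ and $\eta$ be admissible, possibly for different samples. Put $v:=\eta-\theta$ and $B(\theta,\eta):=\int(q_\eta-q_\theta-vq_\theta)\,dx$. Then $B(\theta,\eta)\asymp\|v\|^2$, and
\[
\int(1+x)|q_\eta-q_\theta|\,dx\lesssim\|v\|,\qquad\int(1+x)|q_\eta-q_\theta-vq_\theta|\,dx\lesssim\|v\|^2 .
\]
In particular $\sup|F_\eta-F_\theta|+\sup|H_\eta-H_\theta|\lesssim\|v\|$. If the samples are the same, then
\begin{equation}\label{e:identity}
L(\eta)-L(\theta)+B(\theta,\eta)=\int g_\theta\,d\nu_\eta .
\end{equation}
\begin{proof}
The function $v$ is affine on $[b,\infty)$, and all norms on the affine functions are equivalent. Since $\bar\beta<\beta$, it follows that $\int(1+x)^2v^2e^{\bar\beta x}dM\lesssim\|v\|^2$. By Lemma~\ref{l:slope} and Taylor's formula,
\[
|q_\eta-q_\theta|\leq|v|e^{\bar\beta x}f,\qquad\tfrac12e^{-\bar\beta b}v^2f\leq q_\eta-q_\theta-vq_\theta\leq\tfrac12e^{\bar\beta x}v^2f.
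\]
Integration and the Cauchy--Schwarz inequality give the estimates. The left side of (\ref{e:identity}) equals $\int v\,d\hat P-\int vq_\theta\,dx=\int g_\theta\,d(\nu_\eta-\nu_\theta)$, and $g_\theta$ vanishes on $D(\theta)$.
\end{proof}
\end{lemma}

The next lemma contains the usual conditional gradient estimate.

\begin{lemma}\label{l:step}
For all $k$ we have $\Delta_k\lesssim1/(k+1)$ and
\begin{equation}\label{e:step}
\|\theta_k-\hat\theta\|^2\lesssim\Delta_k\leq\bar\beta h_k,\qquad h_k^2\lesssim\|\theta_{k+1}-\theta_k\|^2\lesssim p_k\leq\Delta_k .
\end{equation}
At every step, $\tau_k\in D(\theta_{k+1})$ and $\nu_{k+1}(\{\tau_k\})\,h_k\lesssim p_k$.
\begin{proof}
Apply (\ref{e:identity}) to $(\hat\theta,\theta_k)$ and to $(\theta_k,\hat\theta)$ to get the first chain. Since $g_{k+1}\leq0$ on $D(\theta_k)$, it also gives $B(\theta_{k+1},\theta_k)\leq p_k$. Since $g_{k+1}(\tau_k)\leq0$, we have $h_k\leq\sup|H_{k+1}-H_k|$. This proves the second chain. Next, (\ref{e:identity}) gives
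\[
\nu_{k+1}(\{\tau_k\})h_k=p_k+B(\theta_k,\theta_{k+1})\asymp p_k>0 .
\]
Finally $\Delta_0\leq L(\hat\theta)\leq\bar\beta b$ and $\Delta_{k+1}\leq\Delta_k-c\Delta_k^2$, so $1/\Delta_k$ grows by at least $c$ at each step.
\end{proof}
\end{lemma}

\begin{lemma}\label{l:geom}
Let $t\in D(\theta_k)\cap G_i$ with $i\geq1$. Then $|F_k(t)-i/n|\lesssim\sqrt{h_k}$. If step $k$ refines $G_i$, then $h_k\asymp(\tau_k-t)^2$.
\begin{proof}
Put $z:=i/n-F_k(t)\in[-1,1]$. For a small constant $c$ we have $t+cz\in J$, and (\ref{e:gi}) gives $h_k\geq g_{k,i}(t+cz)\geq cz^2/2$. For the second claim, expand $g_{k,i}$ about its critical point $\tau_k$ and use $g_{k,i}(t)=0$.
\end{proof}
\end{lemma}

Observations may be arbitrarily close to each other. Breakpoints in different gaps are nevertheless separated, because they are close to different quantiles. This has the following consequence.

\begin{lemma}\label{l:mass}
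There is $c_0>0$ such that, if each of $\theta,\eta$ is either $\hat\theta$ or an iterate with $\Delta_k\leq c_0n^{-4}$, then every gap $G$ satisfies
\[
|\nu_\theta(G)-\nu_\eta(G)|\lesssim n^{3/2}\|\theta-\eta\|.
\]
\begin{proof}
For $t\in D(\theta_k)\cap G_i$, the preceding lemmas give
\[
|F_*(t)-i/n|\lesssim\sqrt{h_k}+\sqrt{\Delta_k}\lesssim\Delta_k^{1/4}.
\]
If $c_0$ is small, the left side is therefore at most $1/(4n)$. As $q_*\lesssim1$ on $J$, points of $D(\theta)\cup D(\eta)$ in different gaps are at distance $\gtrsim1/n$.

Let $G\neq G_0$ contain such points. Immediately to the left and to the right of these points there are intervals in $J$, of length $\gtrsim1/n$, on which $v:=\theta-\eta$ is affine. The difference of the two slopes is $\nu_\theta(G)-\nu_\eta(G)$. An affine function on an interval $I$ has squared slope at most $12|I|^{-3}\int_Iv^2dx$, and the claim follows. For $G_0$, use the slope of $v$ on $[a/2,a]$.
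\end{proof}
\end{lemma}

\section{Each Gap is Refined $O(1)$ Times While $\Delta_k$ Halves}\label{s:refine}

\begin{proposition}\label{p:refine}
There is $c_1\in(0,c_0]$ such that, for $0<\delta\leq c_1n^{-5}$, each gap is refined by at most $C$ of the steps $k$ with $\delta/2<\Delta_k\leq\delta$.
\begin{proof}
Let $\lambda\in(0,1)$ be a small constant, to be fixed at the end. The implicit constants below do not depend on it. By Lemma~\ref{l:mass} and (\ref{e:step}), we can choose $c_1$, depending on $\lambda$, so that
\begin{equation}\label{e:frozen}
|\nu_k(G)-\nu_*(G)|\leq\lambda/n\quad\text{for all gaps $G$, whenever }\Delta_k\leq\delta .
\end{equation}
We consider only steps with $\delta/2<\Delta_k\leq\delta$. They satisfy $h_k\gtrsim\delta$.

\emph{Surviving breakpoints.} Suppose that step $k$ refines $G$, and that some $t\in D(\theta_k)\cap G$ is still in $D(\theta_{k+1})$. The function $g_k-g_{k+1}$ has derivative $F_{k+1}-F_k$, vanishes at $t$, and equals $h_k$ at $\tau_k$. Hence $h_k\lesssim|\tau_k-t|\sqrt{p_k}\lesssim\sqrt{h_kp_k}$, and so $p_k\gtrsim\delta$. For small $\lambda$ we conclude:
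\begin{equation}\label{e:swap}
\text{if step $k$ refines $G$ and $p_k\leq\lambda\delta$, then }D(\theta_{k+1})\cap G=\{\tau_k\}.
\end{equation}

\emph{Division into blocks.} Call a gap \emph{heavy} if $\nu_*(G)>\lambda$. There are at most $\bar\beta/\lambda$ heavy gaps. Call step $k$ \emph{exceptional} if
\begin{enumerate}
\item[(a)] the interval $[\Delta_{k+1},\Delta_k)$ contains an integer multiple of $\lambda\delta$, or
\item[(b)] some heavy gap passes from two breakpoints to fewer.
\end{enumerate}
At most $1+1/\lambda$ steps are of type (a). By (\ref{e:swap}), only these can raise the number of breakpoints in a gap to two. So at most $(2+1/\lambda)\bar\beta/\lambda$ steps are of type (b). The remaining steps form a bounded number of blocks of consecutive steps, and the total gain in each block is at most $\lambda\delta$. It suffices to show that no gap is refined twice in one block.

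\emph{A second refinement is impossible.} Suppose that step $l$ refines some gap for the second time in its block. By (\ref{e:swap}), the breakpoint of $\theta_l$ in that gap is $\tau_j$ for some $j<l$ in the block. Put $d:=\|\theta_l-\theta_j\|$. By (\ref{e:quantile}) we have $F_j(\tau_j)=F_l(\tau_l)$, so $|\tau_l-\tau_j|\lesssim d$. Lemma~\ref{l:geom} now gives
\begin{equation}\label{e:dlarge}
\delta\lesssim h_l\lesssim d^2 .
\end{equation}
On the other hand, (\ref{e:identity}) gives
\begin{equation}\label{e:dsmall}
d^2\lesssim B(\theta_l,\theta_j)\leq\lambda\delta+\int g_l\,d\nu_j .
\end{equation}
To bound the integral, consider the gaps $G$ that contain a point $t\in D(\theta_j)$ with $g_l(t)>0$. Such a point is not in $D(\theta_l)$. There are three cases.

If $G$ is vacant at some time in $[j,l]$, then $\nu_j(G)\leq2\lambda/n$ by (\ref{e:frozen}). If $G$ is refined by a step $k\in[j,l)$, then (\ref{e:frozen}), (\ref{e:swap}) and Lemma~\ref{l:step} give
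\[
\nu_j(G)\leq2\lambda/n+\nu_{k+1}(\{\tau_k\})\leq2\lambda/n+Cp_k/\delta .
\]
Different gaps are refined by different steps. Hence the gaps of these two kinds have total $\nu_j$-mass $\lesssim\lambda$, and they contribute $\lesssim\lambda h_l\lesssim\lambda d^2$ to the integral.

In the remaining case, nothing is inserted into $G$ by the steps in $[j,l)$. Thus $D(\theta_j)\cap G=\{t,t'\}$ and $D(\theta_l)\cap G=\{t'\}$ for some $t'$. By (b), $G$ is not heavy, so $\nu_j(G)\leq2\lambda$. Since $g_l\geq0$ at $t$ and $t'$, strong concavity at their midpoint gives $(t-t')^2\lesssim h_l\lesssim d^2$. Since $g_j(t)=g_j(t')=g_l(t')=0$, we obtain
\[
g_l(t)\lesssim d\,\sup_G|F_l-F_j|.
\]
List the points $t'$ from all gaps of this third kind as $t'_1<\dots<t'_r$, and put $t'_0:=0$ and $t'_{r+1}:=\infty$. The function $F_l-F_j$ has a zero in $[t'_{i-1},t'_i]$ for each $1\leq i\leq r$. For $i=1$ this is the origin, and for $i>1$ it comes from Rolle's theorem applied to $g_j-g_l$. On the gap containing $t'_i$ we therefore have
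\[
|F_l-F_j|\leq\int_{t'_{i-1}}^{t'_{i+1}}|q_l-q_j|\,dx .
\]
These bounds sum to at most $2\int|q_l-q_j|\,dx\lesssim d$. So the gaps of the third kind also contribute $\lesssim\lambda d^2$.

Now (\ref{e:dlarge}) and (\ref{e:dsmall}) give $0<d^2\lesssim\lambda d^2$, which is false for small $\lambda$.
\end{proof}
\end{proposition}

\section{A Run of Plain Steps has Length $O(n^5)$}\label{s:plain}

During plain steps, a breakpoint can appear only in a vacant gap, and can disappear only by leaving its gap vacant. Lemma~\ref{l:mass} then bounds its weight by the distance between iterates. This gives a count that does not involve the accuracy.

\begin{proposition}\label{p:plain}
If $\Delta_{k_0}\leq c_0n^{-4}$ and the steps $k_0,\dots,k_1$ are all plain, then $k_1-k_0\lesssim n^5$.
\begin{proof}
Let $k_0\leq j\leq l\leq k_1$, and let $d$ be the diameter of $\{\theta_j,\dots,\theta_l\}$ in $L^2(M)$. If a point is a breakpoint of some but not all of these functions, then its gap is vacant at some time in $[j,l]$. By Lemma~\ref{l:mass}, these points have total mass $\lesssim n^{5/2}d$ under each of $\nu_j,\dots,\nu_l$. For $j\leq r\leq l$, identity (\ref{e:identity}) applied to $(\theta_j,\theta_r)$ and to $(\theta_l,\theta_r)$ therefore gives
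\begin{align*}
\Delta_j-\Delta_r+\|\theta_r-\theta_j\|^2&\lesssim n^{5/2}h_jd,\\
\|\theta_r-\theta_l\|^2&\lesssim\Delta_j-\Delta_l+n^{5/2}h_ld .
\end{align*}
Maximizing over $r$ in the first line gives $d\lesssim n^{5/2}h_j$, which we substitute back. Maximizing in the second gives a quadratic inequality for $d$. The results are
\begin{equation}\label{e:twosided}
\Delta_j-\Delta_l\lesssim n^5h_j^2,\qquad\|\theta_j-\theta_l\|^2\lesssim\Delta_j-\Delta_l+n^5h_l^2 .
\end{equation}

From now on let $l$ minimize $h_l$ over $[k_0,k_1]$. By (\ref{e:step}) and (\ref{e:twosided}),
\[
(k_1-l)h_l^2\lesssim\Delta_l-\Delta_{k_1}\lesssim n^5h_l^2,
\]
so $k_1-l\lesssim n^5$. It remains to bound $N:=l-k_0$, which we may assume positive.

Put $\Lambda_k:=\Delta_k-\Delta_l+n^5h_l^2$ for $k_0\leq k\leq l$. For each breakpoint $t$ of $\theta_l$ that was inserted by a step in $[k_0,l)$, let $j(t)$ be the last such step. There are at most $2n$ of these breakpoints. The gap of $t$ is vacant at time $j(t)$, so Lemma~\ref{l:mass} and (\ref{e:twosided}) give
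\begin{equation}\label{e:birth}
\nu_l(\{t\})\lesssim n^{3/2}\sqrt{\Lambda_{j(t)}} .
\end{equation}
For $k_0\leq k<l$, identity (\ref{e:identity}) gives $\Delta_k-\Delta_l\leq h_k\sum_{t:j(t)\geq k}\nu_l(\{t\})$. Since $h_l\leq h_k\lesssim\sqrt{p_k}$, it follows that
\begin{equation}\label{e:charge}
1\lesssim\frac{\sqrt{p_k}}{\Lambda_k}\Bigl(n^5h_l+\sum_{t:\,j(t)\geq k}\nu_l(\{t\})\Bigr).
\end{equation}
Because $p_k=\Lambda_k-\Lambda_{k+1}$, for $k_0\leq j<l$ we have
\[
\sum_{k=k_0}^j\frac{p_k}{\Lambda_k^2}\leq\sum_{k=k_0}^{j-1}\Bigl(\frac1{\Lambda_{k+1}}-\frac1{\Lambda_k}\Bigr)+\frac1{\Lambda_j}\leq\frac2{\Lambda_j},
\qquad\text{hence}\quad
\sum_{k=k_0}^j\frac{\sqrt{p_k}}{\Lambda_k}\leq\sqrt{\frac{2N}{\Lambda_j}} .
\]
Sum (\ref{e:charge}) over $k$, exchange the order of summation and use (\ref{e:birth}). This yields
\[
N\lesssim\sqrt N\Bigl(\frac{n^5h_l}{\sqrt{\Lambda_{l-1}}}+\sum_t\frac{\nu_l(\{t\})}{\sqrt{\Lambda_{j(t)}}}\Bigr)\lesssim\sqrt N\,n^{5/2},
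\]
so $N\lesssim n^5$.
\end{proof}
\end{proposition}

\section{A Local Bound on the Errors of the Quantiles}\label{s:local}

In this section $\mu>0$. Call $k$ \emph{late} if $\Delta_k\leq c_2\mu^2n^{-12}$. By Section~\ref{s:basic} we can choose $c_2\leq c_1$ so that, for late $k$ and all gaps $G$,
\[
h_k\leq n^{-6},\qquad\sup|g_k-g_*|\leq\mu/2,\qquad|\nu_k(G)-\nu_*(G)|\leq\mu/2 .
\]
Then $g_k<0$ on each gap without a breakpoint of $\hat\theta$, while $\nu_k(G)\asymp\nu_*(G)>0$ on the other gaps. Let $t_1<\dots<t_m$ be the positive breakpoints of $\hat\theta$, and let $\Gamma_i$ be the gap containing $t_i$. Since $G_0$ cannot be refined, every late step refines one of $\Gamma_1,\dots,\Gamma_m$. If $m=0$ there are no late steps, so we assume $m\geq1$.

For late $k$ define $E^k,u^k\in\R^m$ by
\[
E^k_i:=F_k(t_i)-F_*(t_i),\qquad u^k_i:=\int_{\Gamma_i}(t-t_i)\,\nu_k(dt).
\]

\begin{lemma}\label{l:late}
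Let $k$ be late.
\begin{enumerate}
\item[(i)] Every $t\in D(\theta_k)\cap\Gamma_i$ satisfies $|t-t_i|\lesssim\sqrt{h_k}$.
\item[(ii)] If step $k$ refines $\Gamma_i$, then $|\tau_k-t_i|\asymp|E_i^k|\lesssim\sqrt{\Delta_k}$.
\item[(iii)] We have $h_l\lesssim h_k$ for all $l\geq k$.
\end{enumerate}
\begin{proof}
Recall that $\sup|F_k-F_*|\lesssim\sqrt{\Delta_k}\lesssim\sqrt{h_k}$ and that $q_k\asymp1$ on $J$. Part (i) follows from $|F_k(t)-F_*(t_i)|\lesssim\sqrt{h_k}$, which is Lemma~\ref{l:geom}. Part (ii) follows from $F_k(\tau_k)=F_*(t_i)$.

For (iii), we may assume that step $l$ refines some $\Gamma_i$. Take $t\in D(\theta_l)\cap\Gamma_i$. Either $t\in D(\theta_k)$, or $t=\tau_j$ for some $j\geq k$. By (i), (ii) and monotonicity of the error, both $t$ and $\tau_l$ are within $C\sqrt{h_k}$ of $t_i$. Now apply Lemma~\ref{l:geom}.
\end{proof}
\end{lemma}

To first order, displacing a breakpoint adds a step function to $\hat\theta$. We therefore work with discontinuous splines. Let $I_0:=[0,t_1]$, $I_i:=(t_i,t_{i+1}]$ for $0<i<m$, and $I_m:=(t_m,\infty)$. Let $\W$ be the space of functions that are affine on each $I_i$, and constant on $I_0$ if $0\notin D(\hat\theta)$. Give it the inner product $\langle w,w'\rangle:=\int ww'q_*\,dx$. Define $\psi_i\in\W$ and the $m\times m$ matrix $T$ by
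\[
\langle\psi_i,w\rangle=w(t_i+)-w(t_i)\quad(w\in\W),\qquad T_{ij}:=\langle\psi_i,\psi_j\rangle .
\]
The function $\psi_i$ vanishes outside $I_{i-1}\cup I_i$, so $T$ is tridiagonal.

Put $\ell_0=\ell_m:=1$, $\ell_i:=|I_i|$ for $0<i<m$, and $\sigma_i:=\min\{\ell_{i-1},\ell_i\}$. Then $\sum_i\sigma_i\lesssim1$. Also $\sigma_i\gtrsim1/n$, because the numbers $F_*(t_i)$ are distinct multiples of $1/n$.

\begin{lemma}\label{l:linear}
There is a constant $\kappa\in(0,1)$ with $|(T^{-1})_{ij}|\lesssim\kappa^{|i-j|}\sqrt{\sigma_i\sigma_j}$. For late $k$ and all $i$,
\begin{equation}\label{e:linear}
(TE^k)_i=u^k_i+O(n^2h_k).
\end{equation}
\begin{proof}
For $w\in\W$ and $0<i<m$,
\[
\int_{I_i}w^2q_*\,dx\asymp\ell_i\bigl(w(t_i+)^2+w(t_{i+1})^2\bigr).
\]
On $I_0\supset[a/2,a]$, the integral is comparable to $w(t_1)^2$ plus the squared slope. On $I_m\supset[b,b+1]$, it is comparable to $w(t_m+)^2$ plus the squared slope. Passing to dual norms gives
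\[
\xi^\top T\xi\asymp\sum_i\xi_i^2/\sigma_i\qquad(\xi\in\R^m).
\]
So the symmetric tridiagonal matrix $A_{ij}:=\sqrt{\sigma_i\sigma_j}\,T_{ij}$ has spectrum in an interval $[c,C]$ with $c<C$. In the series $A^{-1}=C^{-1}\sum_{r\geq0}(\mathrm{Id}-A/C)^r$, the terms with $r<|i-j|$ have zero $(i,j)$ entry. This proves the first claim with $\kappa=1-c/C$. Also $\langle\psi_i,\psi_i\rangle\lesssim n$. By the same norm comparisons, $|\psi_i(x)|\lesssim n(1+x)$ and the slopes of $\psi_i$ are $O(n^2)$.

We now compute $\int\psi_i(q_k-q_*)\,dx$ in two ways. In the expansion of $v:=\theta_k-\hat\theta$, replace each $V_t$ with $t\in\Gamma_j$ by $(x-t)\1_{x>t_j}$, for $j=1,\dots,m$. The result $\bar v$ lies in $\W$, and its jump at $t_j$ is $-u_j^k$. Each replacement changes $V_t$ only between $t$ and $t_j$, by a function of $L^1(dx)$ norm $(t-t_j)^2/2\lesssim h_k$. The total weight is bounded and $\|v\|^2\lesssim h_k$, so Lemma~\ref{l:compare} gives
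\[
\int\psi_i(q_k-q_*)\,dx=\langle\psi_i,\bar v\rangle+O(nh_k)=-u_i^k+O(nh_k).
\]

On the other hand, the jump of $\psi_i$ at $t_j$ is $T_{ij}$. Hence $\psi_i-\sum_jT_{ij}\1_{x>t_j}$ is a constant plus a combination of at most three functions $V_t$ with $t\in D(\hat\theta)$, whose coefficients are $O(n^2)$. Against $q_k-q_*$, the constant integrates to $0$, the indicator $\1_{x>t_j}$ to $-E_j^k$, and such a $V_t$ to $-g_k(t)$. If $t=0$, then $0\in D(\theta_k)$ and $g_k(t)=0$. If $t=t_j$, then expanding about a breakpoint of $\theta_k$ in $\Gamma_j$ gives $g_k(t)=O(h_k)$, by Lemmas~\ref{l:geom} and~\ref{l:late}(i). So the integral also equals $-(TE^k)_i+O(n^2h_k)$.
\end{proof}
\end{lemma}

Define
\begin{equation}\label{e:rho}
\rho_i:=\sum_{j=1}^m\kappa^{|i-j|}\sqrt{\sigma_i\sigma_j}\,\bigl(\nu_*(\Gamma_j)+1/n\bigr).
\end{equation}

\begin{proposition}\label{p:contract}
We have $\sum_i\sqrt{\rho_i}\lesssim1$, and $|E_i^k|\lesssim\rho_i\sqrt{h_k}$ for late $k$. Moreover, there are constants $c_3,C_1$ such that, if $\rho_i\leq c_3$ and a late step $k$ refines $\Gamma_i$, then
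\begin{enumerate}
\item[(i)] $D(\theta_{k+1})\cap\Gamma_i=\{\tau_k\}$, and
\item[(ii)] the next step $l$ that refines $\Gamma_i$, if any, satisfies $h_l\leq C_1\rho_i^2h_k$.
\end{enumerate}
\begin{proof}
By subadditivity of the square root and the inequality of arithmetic and geometric means,
\[
\sum_i\sqrt{\rho_i}\leq\sum_{i,j}\kappa^{|i-j|/2}\bigl(\sigma_i+\sigma_j+\nu_*(\Gamma_j)+1/n\bigr)\lesssim1 .
\]
For late $k$ we have $|u^k_j|\lesssim\nu_*(\Gamma_j)\sqrt{h_k}$ and $n^2h_k\leq\sqrt{h_k}/n$. The bound on $E_i^k$ follows from Lemma~\ref{l:linear}.

Let step $k$ refine $\Gamma_i$, so that $|\tau_k-t_i|\lesssim\rho_i\sqrt{h_k}$. If some $t\in D(\theta_k)\cap\Gamma_i$ survived, then $g_{k+1}$ would vanish at both $t$ and $\tau_k$. Strong concavity would give $|g_{k+1}'(\tau_k)|\gtrsim|\tau_k-t|\gtrsim\sqrt{h_k}$. But by Lemma~\ref{l:late}(iii),
\[
|g'_{k+1}(\tau_k)|=|F_*(t_i)-F_{k+1}(\tau_k)|\lesssim|E_i^{k+1}|+|\tau_k-t_i|\lesssim\rho_i\sqrt{h_k}.
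\]
For small $c_3$ this proves (i).

The gap $\Gamma_i$ is never vacant at late times, so $\tau_k$ is still a breakpoint at time $l$. Therefore $h_l\lesssim(\tau_l-\tau_k)^2\lesssim\rho_i^2(h_l+h_k)\lesssim\rho_i^2h_k$.
\end{proof}
\end{proposition}

\section{Proof of the Rates of Convergence}\label{s:main}

Recall that the constants depend only on $f,a,b$, and that the output satisfies $\Delta_{K_\epsilon}\leq\bar\beta\epsilon<\beta\epsilon$ by (\ref{e:step}). The two upper bounds hold under Assumptions~\ref{a:pos}--\ref{a:range}, for every admissible $\theta_0$ and every choice among tied maximizers.

\begin{theorem}\label{t:uniform}
For every sample, every $k\geq0$ and every $0<\epsilon\leq1/2$,
\[
L(\hat\theta)-L(\theta_k)\leq C\exp(-ck/n^6)\qquad\text{and}\qquad K_\epsilon\leq Cn^6\log(1/\epsilon).
\]
\begin{proof}
By Lemma~\ref{l:step}, the error is $O(1)$ throughout, and is at most $c_1n^{-5}$ after $O(n^5)$ steps. Let $\delta\leq c_1n^{-5}$, and consider the steps with $\delta/2<\Delta_k\leq\delta$. By Proposition~\ref{p:refine}, each gap is refined by $O(1)$ of them. A gap gains a second breakpoint only when it is refined, so it passes from two breakpoints to fewer only $O(1)$ times. Hence all but $O(n)$ of these steps are plain. By Proposition~\ref{p:plain} there are $O(n^6)$ of them in total.

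Thus the error halves every $O(n^6)$ steps, which proves the first bound. The second follows from $h_k^2\lesssim\Delta_k$.
\end{proof}
\end{theorem}

\begin{theorem}\label{t:sharp}
Suppose that $\mu>0$ and that $\hat\theta$ has at most $m$ positive breakpoints, where $m\geq2$. Then for every $0<\epsilon\leq1/2$,
\[
K_\epsilon\leq Cn^6\log\frac{2n}\mu+\Bigl(1+\frac C{\log m}\Bigr)\frac m{4\log m}\,\log\frac1\epsilon .
\]
In particular, $\limsup_{k\to\infty}\Delta_k^{1/k}\leq(C/m)^{4/m}$.
\begin{proof}
By Theorem~\ref{t:uniform}, only $O(n^6\log(2n/\mu))$ steps are not late. We count the late steps $k<K_\epsilon$. They satisfy $\epsilon<h_k\leq1$.

Put $z_i:=(C_1\rho_i^2)^{1/4}$. By Proposition~\ref{p:contract}, $\sum_iz_i\leq C_2$ for a constant $C_2$. Call $\Gamma_i$ \emph{fast} if $\rho_i\leq c_3$ and $z_i\leq e^{-2}$. All but $O(1)$ of the $\Gamma_i$ are fast.

The steps being counted have $c\epsilon^2\leq\Delta_k\leq c_1n^{-5}$. By Proposition~\ref{p:refine}, the gaps that are not fast account for $O(\log(1/\epsilon))$ of them. By Proposition~\ref{p:contract}(ii), a fast gap $\Gamma_i$ accounts for at most
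\[
1+\tfrac14\varphi(z_i)\log(1/\epsilon),\qquad\text{where }\varphi(z):=1/\log(1/z),\quad\varphi(0):=0 .
\]
The function $\varphi$ is increasing and concave on $[0,e^{-2}]$. Pad the list of the $z_i$ of fast gaps with zeros to length $m$. Jensen's inequality gives
\[
\sum_{\Gamma_i\text{ fast}}\varphi(z_i)\leq m\,\varphi\bigl(\min\{e^{-2},C_2/m\}\bigr)\leq\frac m{\log m}+\frac{Cm}{\log^2m}.
\]
There are at most $n$ gaps, and $m/\log^2m\geq1$. Adding the counts therefore proves the bound on $K_\epsilon$.

The reciprocal of the coefficient of $\log(1/\epsilon)$ is at least $4(\log m-C)/m$. Since $\Delta_k\leq\bar\beta\epsilon$ for $k\geq K_\epsilon$, the last claim follows.
\end{proof}
\end{theorem}

By Proposition~\ref{p:margin} in the appendix, $\mu>0$ for Lebesgue-almost every sample. For independent observations on $[a,b]$ with densities bounded by $U$, the first term in Theorem~\ref{t:sharp} is $O\bigl(n^6\log(2n(1+U)/\zeta)\bigr)$ with probability at least $1-\zeta$. We now show that the second term is optimal.

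\begin{theorem}\label{t:lower}
For every $f$ satisfying Assumptions~\ref{a:pos} and~\ref{a:tail} there is an interval $[a,b]\subset(0,\infty)$ with the following property. For all large $m$ there are a sample of size $n=3m-1$ in $[a,b]$ and an admissible $\theta_0$ such that $\mu>0$, the estimate $\hat\theta$ has exactly $m$ breakpoints, all positive, and
\[
\liminf_{k\to\infty}\Delta_k^{1/k}\geq(c/m)^{4/m},\qquad\liminf_{\epsilon\to0}\frac{K_\epsilon}{\log(1/\epsilon)}\geq\frac m{4\log m+C}.
\]
\begin{proof}
\emph{The sample.} Fix $\alpha\in(0,\beta)$ and put $Z:=\int e^{\alpha x}dM$. For $\mathbf t\in\R_{\geq0}^m$, let $\theta_{\mathbf t}\in\Theta_1$ be $\frac\alpha m\sum_jV_{t_j}$ plus a constant. Its density lies between $f/Z$ and $e^{\alpha x}f$. So its quantiles of levels in $[1/3,2/3]$ lie in an interval $[a',b']\subset(0,\infty)$ that does not depend on $m$ or $\mathbf t$. They also depend continuously on $\mathbf t$. By Brouwer's theorem there is $\mathbf t\in[a',b']^m$ with
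\[
F_{\theta_{\mathbf t}}(t_j)=(m+j-1)/n,\qquad j=1,\dots,m .
\]
Define $I_0,\dots,I_m$ from these points as in Section~\ref{s:local}. Under $q_{\theta_{\mathbf t}}$, the two outer intervals have mass $m/n$ each, and the inner intervals have mass $1/n$ each.

Place one observation at the conditional mean of each inner interval, $m$ observations at the conditional mean of $I_m$, and $m$ observations at half the conditional mean of $I_0$. The sample lies in $[a,b]$, where
\[
a:=\frac1{2Z}\int_0^{a'}x\,dM,\qquad b:=3\int xe^{\alpha x}dM .
\]
Jensen's inequality on each interval shows that $g_{\theta_{\mathbf t}}\leq0$, with equality exactly at $t_1,\dots,t_m$. Hence $\hat\theta=\theta_{\mathbf t}$ by Property~\ref{p:kkt}. The gaps are $G_0,\Gamma_1,\dots,\Gamma_m$, and $\mu>0$. Also $\sigma_i\asymp1/m$ and $\nu_*(\Gamma_i)=\alpha/m$, so $\rho_i\lesssim m^{-2}$ for all $i$ by (\ref{e:rho}).

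\emph{The starting point.} Let $\theta_0$ maximize $L$ over $\Theta\cap\V_S$, where $S=\{t_j+\omega:1\leq j\leq m\}$ and $\omega>0$. Comparison with $\hat\theta(0)+\frac\alpha m\sum_jV_{t_j+\omega}$ shows that $\Delta_0\to0$ as $\omega\to0$. Take $\omega$ so small that $t_j+\omega\in\Gamma_j$ for all $j$, time $0$ is late, and $\Delta_0\leq n^{-16}$.

For large $m$, Proposition~\ref{p:contract}(i) shows that each iterate has exactly one breakpoint $t_j+e_j$ in each $\Gamma_j$. A step that refines $\Gamma_i$ replaces the offset $e_i$ by $\tau_k-t_i$, and leaves the other offsets unchanged. We claim that
\begin{equation}\label{e:claim}
|\tau_k-t_i|\gtrsim m^{-2}|e_i|.
\end{equation}

Below, $o(1)$ refers to $m\to\infty$, uniformly in $i,j,k$. On $J$, the function $\log q_*$ has a modulus of continuity that does not depend on $m$. The function $\theta_k-\hat\theta$ is $\bar\beta$-Lipschitz and has norm $O(n^{-8})$, so $q_k=(1+o(1))q_*$ uniformly on $J$. By Lemma~\ref{l:mass}, $\nu_k(\Gamma_j)=(1+o(1))\alpha/m$.

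\emph{The selected offset is locally almost the largest.} We have $|\tau_k-t_i|\lesssim m^{-2}\sqrt{h_k}$. Expanding $g_k(t_i+e_i)=0$ about $\tau_k$ therefore gives $h_k=(\frac12+o(1))q_*(t_i)e_i^2$. For any $j$, expanding $g_k(t_j+e_j)=0$ about $t_j$ gives
\[
(\tfrac12+o(1))q_*(t_j)e_j^2=g_k(t_j)-E_j^ke_j\leq(1+o(1))h_k .
\]
Since $|t_j-t_i|\lesssim|j-i|/m$, it follows that
\begin{equation}\label{e:localmax}
|e_j|\lesssim|e_i|\ \text{ for all }j,\qquad|e_j|\leq(1+o(1))|e_i|\ \text{ for }|j-i|\leq\sqrt m .
\end{equation}

\emph{The matrix $T$.} On an inner interval, take the two affine functions with endpoint values $(1,0)$ and $(0,1)$. Up to factors $1+o(1)$ in each entry, their Gram matrix and its inverse are
\[
\frac1{6n}\begin{pmatrix}2&1\\1&2\end{pmatrix}\qquad\text{and}\qquad2n\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
The two endpoint values enter the jumps with opposite signs, and the outer intervals contribute $O(1)$ to $T$. Hence $T/(2n)=T_0+o(1)$ in the $\ell^\infty$ operator norm, where $T_0$ is tridiagonal with diagonal $(2,4,\dots,4,2)$ and off-diagonal entries $1$. By diagonal dominance, $T_0^{-1}$ has norm at most $1$. Also $n^2h_k\lesssim n^{-2}\sqrt{h_k}\lesssim n^{-2}|e_i|$. Thus (\ref{e:linear}) and (\ref{e:localmax}) give
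\begin{equation}\label{e:Ei}
E_i^k=\frac\alpha{2nm}\Bigl(\sum_jy_je_j+o(1)|e_i|\Bigr),
\end{equation}
where $y$ is the $i$th row of $T_0^{-1}$.

As $T_0$ is positive definite, $y_i\geq1/(T_0)_{ii}\geq1/4$. For $j<i$, elimination gives $y_j=-r_jy_{j+1}$, where $r_1=1/2$ and $r_j=1/(4-r_{j-1})\leq2/7$ for $j\geq2$. The ratio $\sum_{j<i}|y_j|/y_i$ is therefore $0$ for $i=1$ and $1/2$ for $i=2$. By induction it is at most $\frac27(1+\frac12)=\frac37$ for $i\geq3$. The same holds from the right. For $m\geq4$ we obtain
\[
\sum_{j\neq i}|y_j|\leq\tfrac{13}{14}\,y_i,\qquad|y_j|\leq2^{-|i-j|}y_i .
\]
With (\ref{e:localmax}), this gives $|\sum_jy_je_j|\geq(\frac1{56}-o(1))|e_i|$. Now (\ref{e:Ei}) and Lemma~\ref{l:late}(ii) prove (\ref{e:claim}).

\emph{The rate.} By (\ref{e:claim}), the offsets at time $k$ satisfy $\prod_j|e_j|\geq\omega^m(c/m)^{2k}$. In particular the algorithm never reaches $\hat\theta$. By (\ref{e:identity}), strong concavity of $g_*$ on each $\Gamma_j$, and the inequality of arithmetic and geometric means,
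\[
\Delta_k\geq-\int g_*\,d\nu_k\gtrsim\frac1m\sum_je_j^2\geq\omega^2(c/m)^{4k/m}.
\]
This proves the first assertion. The second follows from $\Delta_{K_\epsilon}\leq\bar\beta\epsilon$.
\end{proof}
\end{theorem}

\section{Conclusion}\label{s:concl}

For samples from a fixed interval $[a,b]$, the number of steps of D\"umbgen's algorithm is polynomial in $n$ and linear in the number of digits required. Among samples with positive margin in a sufficiently wide interval, the worst-case coefficient of $\log(1/\epsilon)$ is $(1+o(1))\,m/(4\log m)$. Three features of the problem are responsible.
\begin{itemize}
\item Inserted points are quantiles of levels $i/n$. This separates the breakpoints of different gaps, however close the observations are.
\item The total weight is bounded. So only boundedly many gaps are heavy, and only boundedly many fail to be fast.
\item The effect of a misplaced breakpoint on the quantiles decays geometrically along the sequence of breakpoints.
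\end{itemize}

We do not claim that the exponent $6$ is optimal. For the coefficient of $\log(1/\epsilon)$ over all samples, including those with $\mu=0$, our bounds leave the range between $n/\log n$ and $n^6$. We have also not treated inexact searches or observations equal to zero.

\appendix
\section{The Margin of a Random Sample}

The argument below perturbs one constraint at a time, in the manner of the isolation arguments of smoothed analysis~\cite{BV}.

\begin{proposition}\label{p:margin}
Let $x_1\leq\dots\leq x_n$ be the order statistics of independent variables $X_1,\dots,X_n$, whose densities are supported in $[a,b]$ and bounded by $U$. Then $\Pr(\mu\leq r)\lesssim U^2n^4r$ for $0<r<1$.
\begin{proof}
Ties have probability zero. Consider two samples without ties, with tail sums $s_j,s'_j$, gaps $G_j,G_j'$ and estimates $\theta,\theta'$. At a breakpoint $t\in G_j$ of $\theta$, Property~\ref{p:kkt} and (\ref{e:gi}) give $H_\theta(t)-H_{\theta'}(t)\leq s_j-s_j'$. The symmetric inequality holds at the breakpoints of $\theta'$. By Lemma~\ref{l:compare},
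\begin{align}
\|\theta-\theta'\|^2&\lesssim B(\theta,\theta')+B(\theta',\theta)=\int(H_\theta-H_{\theta'})\,d(\nu_\theta-\nu_{\theta'})\notag\\
&\leq\sum_j(s_j-s_j')\bigl(\nu_\theta(G_j)-\nu_{\theta'}(G'_j)\bigr).\label{e:monotone}
\end{align}
In particular the estimate depends continuously on the sample, so the margins are measurable.

Fix $i$. Suppose that $s_j=s_j'$ for all $j\neq i$, that $d:=s_i-s_i'\geq0$, and that the $i$th gap has margin at most $r$ in both samples. Then (\ref{e:monotone}) gives $\|\theta-\theta'\|^2\lesssim dr$. The supremum of $s_i'-(1-i/n)t-H_{\theta'}(t)$ over $t$ is at least $-r$, whereas $s_i-(1-i/n)t-H_\theta(t)\leq0$ for all $t$. Hence
\[
d\leq r+\sup|H_\theta-H_{\theta'}|\leq r+C\sqrt{dr},
\]
so $d\lesssim r$. Thus, when the other tail sums are fixed, the condition $\mu(G_i)\leq r$ confines $s_i$ to a set of diameter $O(r)$.

Let $i\geq1$, and fix the labels $j,l$ for which $X_j=x_i$ and $X_l=x_{i+1}$. On this event, the remaining observations and the sum $X_j+X_l$ determine every tail sum except $s_i$, and they determine $s_i-X_l/n$. Given these quantities, $\mu(G_i)\leq r$ confines $X_l$ to a set of diameter $O(nr)$. The pair $(X_j+X_l,X_l)$ is independent of the remaining observations and has density at most $U^2$. Its first coordinate lies in $[2a,2b]$. So the event has probability $O(U^2nr)$.

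For $i=0$, fix the label of $x_1$ and condition on the other observations. The same argument gives $O(Unr)$, which is $O(U^2nr)$ because $U\geq1/(b-a)$. Summing over $i$ and over the labels completes the proof.
\end{proof}
\end{proposition}

\end{document}
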